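# Optimal rates for weak training and label refinement under latent concept shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** Somerstep et al. (2025) show that particular forms of weak training and label refinement are inconsistent under latent concept shift, while an identification procedure is consistent. We determine how much of this gap a better loss or refinement rule can close. We allow any training objective whose terms each depend on at most $M$ of the $n$ weak labels, with no moment conditions. For two Gaussian linear experts, identification has error $n^{-1/2}$. For $M\le(\log n)^{1/3}$, the best objective has error $n^{-\Theta(\min\{1,\,M^j/\log\log n\})}$, where $j=0$ for least squares, $j=1$ for convex objectives, and $j=2$ for arbitrary objectives trained to a stationary point. Thus the irreducible error can be removed, but no objective with bounded context removes it at a polynomial rate.

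## 1 Introduction

Weak to strong generalization asks a capable model to learn a task from a less capable teacher (Burns et al., 2023). One approach trains on the teacher's labels. Another shows several of these labels to the strong model, draws a refined label, and trains on that (Somerstep et al., 2024; Yang et al., 2024).

Somerstep et al. (2025) compare these approaches in a model where alignment changes the weights of latent concepts. The teacher has the right weights, but its experts have drifted by an unknown amount. They prove that squared-loss weak training and Bayesian refinement are inconsistent, and that identifying the mixture components is consistent. They ask for methods with the advantages of both.

Their negative results concern specific algorithms. A practitioner could change the loss, filter the labels, redesign the refinement step, or lengthen the context, and could tune all of these to the sample size. We find the best rate that such changes can achieve.

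| Method | Optimal error | Context $M$ for a polynomial rate |
|---|---|---|
| Least squares | $n^{-\Theta(1/\log\log n)}$ | more than $(\log n)^{1/3}$ |
| Convex objective | $n^{-\Theta(\min\{1,M/\log\log n\})}$ | $\Theta(\log\log n)$ |
| Arbitrary objective | $n^{-\Theta(\min\{1,M^2/\log\log n\})}$ | $\Theta(\sqrt{\log\log n})$ |
| Identification | $\Theta(n^{-1/2})$ | not applicable |

*Table 1: Rates for two concepts and $M\le(\log n)^{1/3}$.*

**Theorem 1.1 (informal).** *Suppose the learner knows the source model and the teacher's drift is at most a fixed radius, however small. Then:*

1. *Weak training with a suitably tuned loss is consistent.*
2. *With bounded context, every combination of refinement rule and loss for training the concept weights needs $(1/\varepsilon)^{\Omega(\log\log(1/\varepsilon))}$ weak labels to reach error $\varepsilon$. Identification needs $O(\varepsilon^{-2})$.*
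3. *With growing context, the upper and lower bounds match as in Table 1.*

### 1.1 Related work

**Weak to strong generalization:** The closest results are the inconsistency theorems of Somerstep et al. (2024, 2025). The earlier paper also shows that in-context refinement has bias exponentially small in $M$ when the target is a single concept. We study mixed targets, which the later paper allows. Awano and Suzuki (2026) and Yao et al. (2026) study why weak training succeeds in other models. We know of no earlier rate that is optimal over losses and refinement rules.

**Loss design:** A known label noise channel can be undone by correcting the loss (Natarajan et al., 2013). Here the channel is unknown. Casalaina-Martin et al. (2017) study losses that take several observations, and Dearborn and Frongillo (2018) prove non-elicitability results over Gaussian mixtures. Analytic continuation in a nuisance parameter is a classical tool (Linnik, 1968).

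**Mixture models:** Aragam and Tai (2023) prove that learning two *nonparametric* Gaussian convolution components takes $(1/\varepsilon)^{\Theta(\log\log(1/\varepsilon))}$ samples. Linear estimators perform over a class as they do over its convex hull (see Cai and Low, 2004), so their result anticipates the order of our rate at $M=1$. That reasoning does not apply to $M\ge2$, and our parametric model has no information-theoretic barrier beyond $n^{-1/2}$. Our upper bounds use Hermite moment estimates, as in Wu and Yang (2020), and the product from Newman's (1964) rational approximation of $|x|$.

**Low-degree methods:** Our parameter $M$ is the samplewise degree of Brennan et al. (2021), and one step of our proof is the usual low-degree likelihood ratio bound. Diakonikolas et al. (2025) and Wan et al. (2026) prove lower bounds against polynomial threshold tests for non-Gaussian component analysis; see also Hsieh et al. (2026). We also have to control the sign of a low-degree statistic. Our hypotheses are composite, and the statistic may be an arbitrary measurable function of each label.

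## 2 Set Up: Training under latent concept transfer

We use the model of Somerstep et al. (2025) with two concepts, constant gates, and Gaussian linear weak experts. The target weights are $\frac{1+u}2$ and $\frac{1-u}2$, where $u\in I=[-\frac12,\frac12]$. The strong experts have regression functions $\mu_1\ne\mu_2$ in $L^2(P_X)$, so the target function is
$$q_u=\tfrac{1+u}2\mu_1+\tfrac{1-u}2\mu_2 .$$
We give the learner the entire source model, including $\mu_1,\mu_2$ and $P_X$.

**Goal:** Estimate $u$. The $L^2$ error of the student $q_v$ is a fixed multiple of $|v-u|$.

**Assumption 2.1.** The law $P_X$ on $\mathbb R^d$ has bounded support and a density bounded below on some cube. The weak data are $n$ independent pairs with
$$x_i\sim P_X,\qquad y_i'\mid x_i\sim\tfrac{1+u}2\,\mathcal N(x_i^\top\theta_1,1)+\tfrac{1-u}2\,\mathcal N(x_i^\top\theta_2,1).$$

**Assumption 2.2.** The source's weak experts $a_1,a_2$ are known. The teacher's experts are unknown and satisfy $\|\theta_k-a_k\|\le\delta$, where
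$$\gamma:=2\delta/\|a_1-a_2\|\in(0,1).$$

The condition $\gamma<1$ ensures the permutation identifiability assumption of Somerstep et al. (2025).

Let $W$ consist of all the covariates, together with any source data and random seeds. The latter are independent of the weak sample.

**Definition 2.3.** A statistic has *order $M$* if it equals
$$\sum_{T\subset[n],\ |T|\le M}S_T\big((y'_i)_{i\in T};W\big)$$
for some measurable real functions $S_T$. An *objective of order $M$* is a continuously differentiable function of $v\in I$ whose derivative $F(v)$ has order $M$ for every $v$. Its error is
$$\operatorname{err}=\sup\{|v-u|:\ v\in I,\ (v-u)F(v)\le0\}.$$

By the intermediate value theorem, $\operatorname{err}$ is the distance from $u$ to the farthest stationary point. Here an endpoint counts as stationary if descent points out of $I$. For a convex objective, the stationary points are the minimizers.

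We consider three nested classes:

- Class 0 (least squares): $F(v)=v-S$ for a statistic $S$.
- Class 1 (convex): $F$ is nondecreasing.
- Class 2: all objectives of order $M$.

The risk of an objective is $\sup_{u,\theta}\mathbb E\operatorname{err}$. Let $\mathcal R_j(n,M)$ be the infimum of the risk over class $j$.

**Example 2.4 (weak training).** Any sum of per-example losses, plus any source term or regularizer, has order 1. This includes corrected losses and filters applied to one example at a time.

**Example 2.5 (refinement).** Suppose each refined label is produced by an arbitrary randomized rule from $M$ weak examples, whose indices are chosen using $W$. Training on these labels with any loss has order $M$. The number of refined labels is unrestricted, and prompts may share examples.

**Example 2.6 (large least-squares students).** Fit the refined labels by linear or kernel ridge regression in any feature space. The fit $\hat q$ is affine in the labels. With $\phi=(\mu_1-\mu_2)/2$, the statistic $S=\langle\hat q-q_0,\phi\rangle/\|\phi\|^2$ has order $M$, and $\|\hat q-q_u\|\ge\|\phi\|\,|S-u|$. Lower bounds on $\mathcal R_0$ therefore apply to all such students.

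Throughout, $n$ is large and
$$N_0=\frac{\log n}{\log\log n},\qquad 1\le M\le(\log n)^{1/3}.$$
Constants depend only on $P_X,a_1,a_2,\delta$ and may change between lines. All asymptotic notation is uniform in $M$.

## 3 Weak to strong generalization strategies

### 3.1 Weak Training

The obstruction is simplest at the population level, where it holds for any number of concepts and any student. Let $Q_{\pi,\theta}$ be the law in Assumption 2.1 with $K$ experts and positive weights $\pi$.

**Proposition 3.1.** *Let $V$ be a vector-valued function of $M$ weak examples that is square integrable under some $Q_{\pi,\theta^0}^{\otimes M}$. Suppose $\mathbb E_{\pi,\theta}V=0$ for all $\theta$ in a nonempty open set. Then $\mathbb E_{\sigma\pi,\theta}V=0$ for every $\theta$ and every permutation $\sigma$.*

Take $V$ to be the gradient of the loss at the student that is correct for $\pi$. If this student is stationary under every small drift, it is also stationary when the true weights are permuted. For example, a student that uses the undesirable persona 70% of the time receives zero expected gradient from a teacher that uses it 30% of the time. If the population objective is convex, this wrong student is a global minimizer.

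A loss that changes with $n$ escapes Proposition 3.1, because it needs to be only approximately unbiased. Its best rate is the following.

**Proposition 3.2.** *For each $j\in\{0,1,2\}$,*
$$\mathcal R_j(n,1)=\gamma^{(1/2+o(1))\log n/\log\log n}.$$

The coefficient $\frac12\log(1/\gamma)$ in the exponent tends to zero exactly as the two drift balls come into contact.

### 3.2 Label Refinement

Our main result describes what a longer context adds.

**Theorem 3.3.** *There are constants $0<c<C$ such that, for $j\in\{0,1,2\}$, all large $n$, and $1\le M\le(\log n)^{1/3}$,*
$$c\min\Big\{1,\frac{M^j}{\log\log n}\Big\}\ \le\ \frac{\log(1/\mathcal R_j(n,M))}{\log n}\ \le\ C\min\Big\{1,\frac{M^j}{\log\log n}\Big\}.$$

For least squares, refinement can change only the constant in the exponent, even when $M$ is as large as $(\log n)^{1/3}$. Convex training gains a factor $M$ in the exponent, and nonconvex training gains another factor $M$.

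The lower bound for class 2 does not depend on selecting the worst stationary point. Its proof uses only the sign of $F(1/4)$. It therefore also holds for gradient flow started from a source model with $v=1/4$, since a one-dimensional flow that starts in the wrong direction cannot turn around.

### 3.3 Latent concept identification

Subtracting $x^\top(a_1+a_2)/2$ from each label preserves order. From now on we may therefore assume $a_1=a=-a_2$. Put
$$t_k=a^\top\theta_k/\|a\|^2,\qquad J=[1-\gamma,1+\gamma],$$
so that $t_1\in J$ and $t_2\in-J$. For a polynomial $p$, define
$$c_l=\tfrac{1+u}2p(t_1)^l+\tfrac{1-u}2p(t_2)^l\quad(l=1,2,3),\qquad g=\tfrac12\big(p(t_1)-p(t_2)\big),$$
$$D=c_2-c_1^2,\qquad A=-\tfrac12(c_3-3c_1c_2+2c_1^3).$$
The formulas for the central moments of a two-point law give
$$D=(1-u^2)g^2,\qquad A=Dug,\qquad D^3+A^2=D^2g^2.\tag{1}$$

**Algorithm 1 (method of moments).**

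1. Take $p(t)=t$ and estimate $c_1,c_2,c_3$ by the sample means from Lemma A.3.
2. Return $\hat A/(\hat D^3+\hat A^2)^{1/2}$, clipped to $I$. Return $0$ if this is undefined.

**Proposition 3.4.** *Algorithm 1 has worst-case expected error $O(n^{-1/2})$. Every estimator has worst-case expected error $\Omega(n^{-1/2})$, and $\mathcal R_j(n,M)=\Omega(n^{-1/2})$.*

This standard fact is our benchmark. It shows that the slow rates come from the form of the objective.

## 4 Lower bounds without moment conditions

To make Proposition 3.1 quantitative, we would like to continue the expected gradient analytically from one ordering of the experts to the other. However, an arbitrary gradient need not have an expectation, and its expectation need not have its typical sign. We solve both problems by restricting each label to a random finite pool. The pool does not depend on the unknown parameters.

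Consider teachers with $\theta_k=s_ka$. Write $\vartheta=(u,s_1,s_2)$, and call $\vartheta$ *admissible* if it lies in $I\times J\times(-J)$. Set
$$L=\sqrt{\log n},\qquad\rho=L/\log L,\qquad b_i=x_i^\top a,\qquad \ell_{i,s}(z)=e^{b_isz-b_i^2s^2/2}.$$
Choose $C_0\ge1$ such that $B=e^{C_0L}$ satisfies $B^{-1}\le\ell_{i,s}(z)\le B$ for $s\in[-2,2]$ and $|z|\le4L$. Let $R=\lceil B^5\rceil$.

For each $i$, draw a pool $z_{i1},\dots,z_{iR}$ of independent standard Gaussians, and put
$$p_{il}(s)=\frac1R\Big(\ell_{i,s}(z_{il})+1-\frac1{R-1}\sum_{l'\ne l}\ell_{i,s}(z_{il'})\Big),$$
$$p_{il}(\vartheta)=\tfrac{1+u}2p_{il}(s_1)+\tfrac{1-u}2p_{il}(s_2).$$
These weights sum to one over $l$, even for complex parameters. Call pool $i$ *good* if all $|z_{il}|\le4L$ and all $p_{il}(s)\ge\lambda:=1/(2BR)$ for $s\in[-2,2]$.

Fix $W$ and good pools. Under $\mathbf E_\vartheta$, the labels are independent and $y_i'=z_{il}$ with probability $p_{il}(\vartheta)$. Let $\|\cdot\|_\vartheta$ be the corresponding $L^2$ norm, and define
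$$G_v(\vartheta)=\mathbf E_\vartheta F(v).$$
This finite sum extends to an entire function of $\vartheta$. It is a polynomial of degree at most $M$ in $u$, and
$$G_v(-u,s_1,s_2)=G_v(u,s_2,s_1).\tag{2}$$

**Proposition 4.1.** *There is a constant $C_1$ with the following property. Let $\mathcal G$ be a set of at most $(\log n)^5$ admissible triples, and let $0<\varepsilon<1$. Suppose an objective of order $M$ has risk at most $\varepsilon e^{-C_1ML}$. Then some choice of $W$ and good pools satisfies, for all $\vartheta\in\mathcal G$ and all $v\in I$ with $|v-u|\ge\varepsilon$,*
$$0<\|F(v)\|_\vartheta\le e^{CML}\operatorname{sgn}(v-u)\,G_v(\vartheta),\tag{3}$$
$$\sup_{|u'|\le1,\ |s_1'|,|s_2'|\le\rho}|G_v(\vartheta')|\le n^{(1/2+o(1))M}|G_v(\vartheta)|.\tag{4}$$
*The supremum in (4) is over complex parameters.*

Since $ML=o(N_0)$, the factor $e^{-C_1ML}$ does not affect our rates. Each lower bound follows by choosing $\mathcal G$ and $\varepsilon$ for which (2)–(4) are contradictory.

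## 5 Conclusion

A better loss removes the irreducible error of weak training, but only at a subpolynomial rate. Refinement restores a polynomial rate once the context has length $\log\log n$ for convex objectives, or $\sqrt{\log\log n}$ for general objectives, up to constants.

The rates concern two concepts, bounded covariates and Gaussian noise. The constants in the exponent remain open for $M\ge2$. The lower bounds for classes 1 and 2 in Theorem 3.3 use targets of both signs and a student that trains only the concept weight. They do not cover an objective that is redesigned after the weak labels are read, or one with extra parameters that store moments of the teacher. Either change makes it possible to run Algorithm 1. Finally, the matching upper bounds use specially constructed losses, which we do not propose as practical training methods.

## A Proofs

### A.1 Tools

We use two published results.

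**Hypercontractivity** (O'Donnell, 2014, Theorem 10.21). Consider a product of finite probability spaces in which every atom of every factor has mass at least $\lambda$. If $f$ is a sum of functions of at most $M$ coordinates each, then $\|f\|_4\le(\sqrt3\lambda^{-1/4})^M\|f\|_2$.

**Approximation of the sign** (Eremenko and Yuditskii, 2007, Theorem 1). Let $0<b<1$. The best uniform error in approximating $\operatorname{sgn}$ on $[-1,-b]\cup[b,1]$ by polynomials of degree at most $2m+1$ is asymptotic to $\frac{1-b}{\sqrt{\pi bm}}\big(\frac{1-b}{1+b}\big)^m$. After rescaling, the best error in degree $N$ on $J\cup(-J)$ is
$$\gamma^{N/2+o(N)}.\tag{5}$$

The *nodes* of an interval will always mean its Chebyshev nodes. The *coefficient sum* of a polynomial is the sum of the absolute values of its coefficients.

**Lemma A.1.** *Let $P$ have degree at most $N$, where $N\ge1$, and suppose $|P|\le1$ at the $N+1$ nodes of a fixed interval. Then $|P|\le2N+1$ on that interval. Its coefficient sum is at most $C^N$, and so are $|P|$ and $|P'|$ on $[-2,2]$.*

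*Proof.* By discrete orthogonality, the constant Chebyshev coefficient is at most 1 in absolute value, and the others are at most 2. Each of the rescaled Chebyshev polynomials has coefficient sum at most $C^N$. ∎

Let $\mathcal S$ be the $N+1$ nodes of $J$, and write $\|f\|_\pm=\max_{s\in\pm\mathcal S}|f(s)|$.

**Lemma A.2.** *Let $f$ be entire, with Taylor polynomial $f_N$ of degree $N$ at zero. Then*
$$\sup_{[-2,2]}|f-f_N|\le n^{-(1/2+o(1))N/N_0}\sup_{|s|\le\rho}|f|.\tag{6}$$
*If $m\ge1$, $N=\lceil2mN_0\rceil$, and $|f|\le n^{(1/2+o(1))m}b$ on $|s|\le\rho$, then for either sign,*
$$\sup_{[-2,2]}|f|\le C^N\|f\|_\pm+n^{-m/3}b.\tag{7}$$

*Proof.* Cauchy's estimates bound the tail by $(2/\rho)^N\sup_{|s|\le\rho}|f|$, and $\log\rho=(\frac12+o(1))\log\log n$. This gives (6). For (7), apply Lemma A.1 to $f_N$ and use $C^N=n^{o(m)}$. ∎

**Lemma A.3.** *Let $P$ have degree at most $N$ and coefficient sum at most $C^N$. There is a known function $T_P(x,y')$ such that*
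$$\mathbb ET_P=\tfrac{1+u}2P(t_1)+\tfrac{1-u}2P(t_2),\qquad \mathbb ET_P^2\le (C')^NN!.$$

*Proof.* Let $x_0=a/\|a\|^2$. Expanding in tensor Legendre polynomials on the cube of Assumption 2.1 shows that $|Q(x_0)|\le C^k\|Q\|_{L^2(P_X)}$ for every polynomial $Q$ of degree at most $k$. By Riesz representation, there is a function $e_k$ with $\|e_k\|_2\le C^k$ and $\mathbb E[e_k(x)(x^\top\theta)^k]=(x_0^\top\theta)^k$ for all $\theta$.

For $y\sim\mathcal N(b,1)$, the monic Hermite polynomials satisfy $\mathbb E\,\mathrm{He}_k(y)=b^k$ and
$$\mathbb E\,\mathrm{He}_k(y)^2=\sum_{l\le k}\tbinom kl^2l!\,b^{2(k-l)}\le k!\,(1+|b|)^{2k}.$$
For $P=\sum P_kt^k$, take $T_P=\sum P_k\,e_k(x)\,\mathrm{He}_k(y')$. ∎

### A.2 Proofs of Propositions 3.1 and 3.4

*Proof of Proposition 3.1.* Since $\pi_1>0$, the function $V$ is square integrable under the $M$-fold product of the first component of $Q_{\pi,\theta^0}$. The density of $Q_{\pi,\theta}^{\otimes M}$ with respect to this product is entire in $\theta$. On bounded complex sets it is dominated by $Ce^{C\sum|y_i'|}$, which is square integrable.

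Hence $\theta\mapsto\mathbb E_{\pi,\theta}V$ is entire. It vanishes on a real open set, so it vanishes everywhere. Finally, $Q_{\sigma\pi,\theta}=Q_{\pi,\sigma^{-1}\theta}$. ∎

*Proof of Proposition 3.4.* Here $g\ge1-\gamma$. By (1), $u=A/(D^3+A^2)^{1/2}$. This is a Lipschitz function of $c=(c_1,c_2,c_3)$ near the compact set of possible moment vectors. Lemma A.3 gives $\mathbb E\|\hat c-c\|^2=O(1/n)$, and the upper bound follows.

For the lower bound, fix $\theta_k=a_k$ and take $u=\pm c_0n^{-1/2}$ with $c_0$ small. The two data laws have total variation distance at most $1/2$, even if the concepts are revealed. So the sign of any estimator, or of $-F(0)$, is wrong with probability at least $1/4$ under one of them. ∎

### A.3 Proof of Proposition 4.1

**Each pool is good with probability at least $1-n^{-4}$.** The bounds $|z_{il}|\le4L$ fail with probability at most $2Rn^{-8}$. Conditionally on these bounds, the variables $\ell_{i,s}(z_{il})$ are independent, lie in $[0,B]$, and have mean $1+O(1/n)$.

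By Hoeffding's inequality, an average of $R-1$ of them exceeds $1+1/(4B)$ with probability at most $e^{-cB}$. Take a union bound over the omitted index and over a grid of $s\in[-2,2]$ with mesh $B^{-3}$. The derivative in $s$ is $O(LB)$. Hence, except with superpolynomially small probability, all these averages are at most $1+1/(2B)$ for all $s\in[-2,2]$. This gives $p_{il}(s)\ge\lambda$.

**The pools reproduce the data law.** Since $\mathbb E\ell_{i,s}(z_{il'})=1$, every bounded $f$ satisfies
$$\mathbb E\sum_lp_{il}(s)f(z_{il})=\mathbb E[\ell_{i,s}(z_{i1})f(z_{i1})]=\int f\,d\mathcal N(b_is,1).$$
Restricting the expectation to good pools gives a nonnegative measure of mass at most one. For admissible $\vartheta$, it differs from the law of $y_i'$ given $W$, in total variation norm, by at most
$$\mathbb E\Big[\mathbf 1_{\rm bad}\sum_l|p_{il}(\vartheta)|\Big]\le n^{-2}\Big\|\sum_l|p_{il}(\vartheta)|\Big\|_2\le Cn^{-2}.$$
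The product measures therefore differ by at most $C/n$. Markov's inequality now gives
$$\mathbb E_{W,\rm pools}\big[\mathbf 1_{\text{all good}}\,\mathbf P_\vartheta(\operatorname{err}\ge\varepsilon)\big]\le e^{-C_1ML}+C/n.$$

Let $H=(\sqrt3\lambda^{-1/4})^M=e^{O(ML)}$. The law of $W$ and the pools does not depend on $\vartheta$, so we may sum this inequality over $\mathcal G$. If $C_1$ is large, some $W$ and good pools satisfy
$$\mathbf P_\vartheta(\operatorname{err}\ge\varepsilon)\le2|\mathcal G|\big(e^{-C_1ML}+C/n\big)\le H^{-4}/16\qquad\text{for all }\vartheta\in\mathcal G.$$

**Proof of (3).** Put $f=\operatorname{sgn}(v-u)F(v)$. Then $\mathbf P_\vartheta(f\le0)\le H^{-4}/16$, so $\|f\|_2>0$. Hölder's inequality gives $\|f\|_2\le\|f\|_1^{1/3}\|f\|_4^{2/3}$, and hypercontractivity then gives $\|f\|_1\ge H^{-2}\|f\|_2$. By Cauchy–Schwarz,
$$\mathbf E_\vartheta f\ge\|f\|_1-2\|f\|_2\,\mathbf P_\vartheta(f\le0)^{1/2}\ge\frac{\|f\|_2}{2H^2}.$$

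**Proof of (4).** Let $\xi_i=p_{il}(\vartheta')/p_{il}(\vartheta)-1$, where $l$ is the index selected in pool $i$. Under $\mathbf P_\vartheta$, these variables are independent and centered, and
$$|\xi_i|\le C\lambda^{-1}e^{C\rho L}=n^{o(1)}.$$
Expand $G_v(\vartheta')=\mathbf E_\vartheta[F(v)\prod_i(1+\xi_i)]$. Products of more than $M$ of the $\xi_i$ are orthogonal to $F(v)$, and distinct products are orthogonal to each other. Thus
$$|G_v(\vartheta')|\le\|F(v)\|_\vartheta\,\big(1+n^{1+o(1)}\big)^{M/2}.$$
Now apply (3). ∎

### A.4 Lower bounds in Theorem 3.3

By Proposition 3.4, it is enough to prove $\mathcal R_j\ge e^{-O(M^jN_0)}$. Set $\varepsilon=e^{-C_2M^jN_0}$ with $C_2$ large. We suppose that the risk is at most $\varepsilon e^{-C_1ML}$ and derive a contradiction from Proposition 4.1.

**Class 0.** Let $N=\lceil2N_0\rceil$. Take the triples $(u,s,-1)$ with $s\in\mathcal S$ and $u$ among the $2M+1$ nodes of $[-\frac14,\frac14]$. Applying (3) at $v=u\pm\varepsilon$ gives
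$$|\mathbf E_\vartheta S-u|\le\varepsilon,\qquad\|S\|_\vartheta\le1.$$
Both $\mathbf E_\vartheta S-u$ and $\mathbf E_\vartheta S^2$ are polynomials in $u$ of degree at most $2M$. At $u=-1$ the law does not depend on $s$; denote it by $\mathbf P_*$. Lemma A.1 gives $\mathbf E_*S^2\le C^M$.

Put $\xi_i(s)=p_{il}(s)/p_{il}(-1)-1$, and define
$$f(s)=\partial_u\mathbf E_{(u,s,-1)}S\,\big|_{u=-1}=\tfrac12\mathbf E_*\Big[S\sum_i\xi_i(s)\Big].$$
Lemma A.1 gives $\|f-1\|_+\le C^M\varepsilon$. Cauchy–Schwarz gives $|f|\le n^{1/2+o(1)}$ on $|s|\le\rho$. But $f(-1)=0$. Applying (7) to $f-1$ with $m=1$ yields
$$1\le C^{N+M}\varepsilon+n^{-1/3},$$
which is false for large $C_2$.

For the other two classes, let $N=\lceil2MN_0\rceil$ and $\Gamma_v(u,s)=G_v(u,s,-s)$. By (2),
$$\Gamma_v(-u,s)=\Gamma_v(u,-s).\tag{8}$$

**Class 1.** Let $\mathcal U$ and $\mathcal U'$ be the $M+1$ nodes of $[\frac14,\frac13]$ and $[\frac25,\frac12]$, respectively. Take the triples $(u,s,-s)$ with $s\in\mathcal S$ and $u\in(\mathcal U\pm\varepsilon)\cup(-\mathcal U)\cup\mathcal U'$. Define
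$$\Lambda=\max\{|\Gamma_v(u,s)|:\ v\in\mathcal U,\ u\in[-1,1],\ s\in\mathcal S\}.$$
By (3), $\Lambda>0$.

Fix $v\in\mathcal U$. For each $s\in\mathcal S$, the polynomial $\Gamma_v(\cdot,s)$ changes sign in $[v-\varepsilon,v+\varepsilon]$. Its derivative is bounded by $C^M\Lambda$, so $|\Gamma_v(v,s)|\le C^M\varepsilon\Lambda$. By (4), we may apply (7) to $\Gamma_v(v,\cdot)$ with $m=M$ and $b=\Lambda$. Together with (8), this gives
$$|\Gamma_v(-v,s)|\le\tau\Lambda\quad(s\in\mathcal S),\qquad\tau:=C^{N+M}\varepsilon+n^{-M/3}.$$

We now use convexity twice. First, (3) and $F(0)\le F(v)$ give
$$0<\Gamma_0(-v,s)\le\Gamma_v(-v,s)\le\tau\Lambda\qquad(v\in\mathcal U).$$
By Lemma A.1, $|\Gamma_0(u,s)|\le C^M\tau\Lambda$ for all $u\in[-1,1]$.

Second, for $u\in\mathcal U'$ and $v\in\mathcal U$, we have $\Gamma_0(u,s)\le\Gamma_v(u,s)<0$. Hence $|\Gamma_v(u,s)|\le C^M\tau\Lambda$ at these nodes. Another application of Lemma A.1 gives $\Lambda\le C^{2M}\tau\Lambda$, which is false for large $C_2$.

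**Class 2.** Fix $v=\frac14$ and write $\Gamma=\Gamma_v$. Let $r$ range over the powers of two in $[\varepsilon,\frac18]$. Take the triples $(u,s,-s)$ with $s\in\mathcal S$ and $u\in\{v\pm r,\,-v\pm r\}$. Define
$$E_r(s)=\Gamma(v-r,s)+\Gamma(v+r,s),\qquad O_r(s)=\Gamma(v-r,s)-\Gamma(v+r,s).$$
For $s\in\mathcal S$, the values $\Gamma(v\pm r,s)$ have opposite signs by (3). For $s\in-\mathcal S$, both are positive by (8) and (3). Therefore
$$\|E_r\|_+\le\|O_r\|_+,\qquad\|O_r\|_-\le\|E_r\|_-.$$
Moreover, $b:=\|O_r\|_+\ge|\Gamma(v+r,s)|>0$ for $s\in\mathcal S$. By (4), inequality (7) applies to both $E_r$ and $O_r$ with this $b$ and $m=M$. We obtain
$$b\le C^N\|E_r\|_-+n^{-M/3}b\le C^{2N}\|E_r\|_++(C^N+1)n^{-M/3}b.$$
So, at every scale $r$,
$$\|E_r\|_+\le\|O_r\|_+\le2C^{2N}\|E_r\|_+.\tag{9}$$

A polynomial of degree $M$ cannot have comparable even and odd parts over so many scales. To prove this, write $\Gamma(v+y,s)=\sum_{k\le M}\omega_k(s)y^k$ and put $\alpha_k=\|\omega_k\|_+$. The function $t\mapsto\max_k(\log\alpha_k+kt)$ has at most $M+1$ affine pieces.

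Let $\Delta=\log(4MC^{2N})=O(MN_0)$. If $C_2$ is large, one piece meets $[\log\varepsilon,\log\frac18]$ in an interval of length at least $2\Delta+1$. Let $k$ be its slope. Choose $r$ so that $\log r$ lies in this interval at distance at least $\Delta$ from both ends. The slopes are distinct integers, so
$$\alpha_{k'}r^{k'}\le e^{-\Delta}\alpha_kr^k\qquad(k'\ne k).$$
One of $E_r,O_r$ contains the $k$-th term and has norm at least $2(1-Me^{-\Delta})\alpha_kr^k$. The other has norm at most $2Me^{-\Delta}\alpha_kr^k$. Their ratio is at least $4C^{2N}-1$, contradicting (9). ∎

### A.5 Proof of Proposition 3.2

Fix $\tau\in(0,1)$.

**Upper bound.** Let $p$ be the best approximation in (5), of degree $N=\lfloor(1-\tau)N_0\rfloor$. Its coefficient sum is at most $C^N$ by Lemma A.1. Take $F(v)=v-S$, where $S$ is the sample mean of $T_p$. The bias of $S$ is at most $\gamma^{N/2+o(N)}$, and its variance is at most $C^NN!/n\le n^{-\tau+o(1)}$.

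**Lower bound.** Let $N=\lceil(1+\tau)N_0\rceil$ and $\varepsilon=\gamma^{(1/2+\tau)N_0}$. Suppose the risk is at most $\varepsilon e^{-C_1L}$, and apply Proposition 4.1 to $\{\pm\varepsilon\}\times\mathcal S\times(-\mathcal S)$. Since $M=1$,
$$G_0(u,s_1,s_2)=\tfrac{1+u}2f(s_1)+\tfrac{1-u}2f(s_2),\qquad f(s):=G_0(1,s,s).$$
The signs in (3) give $|f(s_1)+f(s_2)|\le\varepsilon|f(s_1)-f(s_2)|$ for all $s_1\in\mathcal S$ and $s_2\in-\mathcal S$.

Multiply $f$ by a nonzero real constant so that its largest absolute value on $\mathcal S\cup(-\mathcal S)$ is 1, attained at a node where $f=\operatorname{sgn}$. Then $|f-\operatorname{sgn}|\le4\varepsilon$ at every node.

By (4) and (6), $|f-f_N|\le n^{-\tau/2+o(1)}\le\varepsilon$ on $[-2,2]$. Lemma A.1 gives $|f_N-\operatorname{sgn}|\le5(2N+1)\varepsilon$ on $J\cup(-J)$, which contradicts (5). Letting $\tau\to0$ proves the proposition. ∎

### A.6 Upper bounds in Theorem 3.3

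Proposition 3.2 covers class 0, and it covers all classes when $M<18$. Assume $M\ge18$.

Let $N=\lfloor N_0/12\rfloor$ and $\eta=\gamma^{N/3}=e^{-\Theta(N_0)}$. By (5), some $p$ of degree at most $N$ satisfies $|p-\operatorname{sgn}|\le\eta$ on $J\cup(-J)$. Use this $p$ in (1), so that $|g-1|\le\eta$.

Let $\hat c_l$ be the sample mean of $T_{p^l}$. Its variance is at most $C^N(3N)!/n\le n^{-3/4+o(1)}$. Hence
$$\max_{l\le3}|\hat c_l-c_l|\le n^{-1/4}\tag{10}$$
except with probability $n^{-1/4+o(1)}$. Since $\operatorname{err}\le1$, this exception is harmless, and we work on the event (10). Any polynomial of degree at most $M$ in $\hat c$ has order $M$.

**Class 1.** Let $m=\lfloor M/18\rfloor$, and define
$$h(x)=\mathbb P\big(\operatorname{Bin}(8m,x)\ge2m\big)=\sum_{k=2m}^{8m}h_kx^k,\qquad\psi(v)=v\,h(1-v^2).$$
Then $\sum|h_k|\le3^{8m}$. On $[\frac34,1]$,
$$0\le h'(x)=8m\tbinom{8m-1}{2m-1}x^{2m-1}(1-x)^{6m}\le4m\,16^{-m}\le\tfrac14.$$
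Thus $h\ge\frac{15}{16}$ there, and $\psi'\ge\frac12$ on $I$.

Put $Z=D^3+A^2-D^2$. By (1), $Z/D^2=g^2-1$, which has absolute value at most $3\eta$, and
$$u(1-u^2)^k=AD^{k-1}(1+Z/D^2)^{-k-1/2}.$$
Truncate the binomial series to obtain
$$\Phi(c)=\sum_{k=2m}^{8m}h_k\sum_{l<m}\binom{-k-1/2}{l}AD^{k-1-2l}Z^l.$$
All powers of $D$ are nonnegative because $k\ge2m$. So $\Phi$ is a polynomial in $c$ of degree at most $18m$. The binomial coefficients are at most $2^{k+l}$ in absolute value. Hence $\Phi$ has coefficient sum at most $C^m$, and $|\Phi(c)-\psi(u)|\le(C\eta)^m$.

The derivative $F(v)=\psi(v)-\Phi(\hat c)$ is increasing and has order $M$. It satisfies
$$\operatorname{err}\le2|\Phi(\hat c)-\psi(u)|\le C^m(\eta^m+n^{-1/4})\le e^{-\Omega(MN_0)}+n^{-1/4+o(1)}.$$

**Class 2.** Let $m$ be the largest odd integer with $9m\le M$ and $\eta^{m^2/4}\ge n^{-1/20}$. Set $\beta=\eta^{m/4}$ and $\varepsilon=\beta^m$. Then
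$$\log(1/\varepsilon)=\Theta\big(\min\{M^2N_0,\log n\}\big).$$
Following Newman, define
$$\Pi(y)=\prod_{k=0}^{m-1}(1+y/\beta^k),\qquad\mathsf E(y)=\Pi(y)+\Pi(-y),\qquad\mathsf O(y)=\Pi(y)-\Pi(-y).$$
The coefficients of $\Pi$ are positive, so $\mathsf E>0$ and $\mathsf O(y)$ has the sign of $y$. Moreover,
$$|\mathsf O|/\mathsf E\le2/\beta\quad(|y|\le1),\qquad|\mathsf O|/\mathsf E\ge\beta/2\quad(\varepsilon\le|y|\le1).\tag{11}$$
Indeed, for $y\in[\varepsilon,1]$, some $y/\beta^k$ lies in $[\beta,1]$, which gives $|\Pi(-y)|\le(1-\beta)\Pi(y)$. For $|y|<\varepsilon$, both $\Pi(y)$ and $\Pi(-y)$ are positive.

For $|v|\ge\varepsilon$, write $w=u/v$. By (1),
$$P_\pm:=D\pm A/v=D(1\pm wg),\qquad Y:=D^3+A^2-A^2/v^2=D^2g^2(1-w^2).$$
Their plug-in estimates have error $O(n^{-1/4}\varepsilon^{-2})=O(n^{-3/20})$, which is both $o(\varepsilon)$ and $o(\eta)$. Define
$$F(v)=\operatorname{sgn}(v)\Big[\hat P_-^{\,m}\,\mathsf E(\hat Y)+\hat P_+^{\,m}\,\mathsf O(\hat Y)\Big]\qquad(|v|\ge\varepsilon),$$
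and interpolate linearly on $[-\varepsilon,\varepsilon]$. This function is continuous in $v$ and has degree at most $9m$ in $\hat c$.

Suppose $|v|\ge\varepsilon$ and $|v-u|\ge\varepsilon$, so that $|1-w|\ge2\varepsilon$. We claim that the bracket has the sign of $1-w$. We use the bounds $\frac34-o(1)\le D\le1+o(1)$ and $(2\sqrt\eta)^m<\beta/2$.

1. Suppose $|1-w|\ge\sqrt\eta$ and $|1+w|\ge\sqrt\eta$. Then $\hat P_\pm$ has the sign of $1\pm w$, and $\hat Y$ has the sign of $1-w^2$. Since $m$ is odd, both terms have the claimed sign.
2. Suppose $|1-w|<\sqrt\eta$. Then $|\hat P_-|\le2\sqrt\eta$ and $\hat P_+\ge1$. Also $\varepsilon\le|\hat Y|\le1$, and $\hat Y$ has the sign of $1-w$. By (11), the second term dominates.
3. Suppose $|1+w|<\sqrt\eta$. Then $\hat P_-\ge1$, $|\hat P_+|\le2\sqrt\eta$, and $|\hat Y|\le1$. By (11), the first term dominates, and it is positive.

Thus $F(v)$ has the sign of $v-u$ at all such $v$. If instead $|v|<\varepsilon$ and $|v-u|\ge3\varepsilon$, then both $F(\varepsilon)$ and $F(-\varepsilon)$ have the sign of $v-u$, and so does the interpolant. Therefore $\operatorname{err}\le3\varepsilon$ on the event (10). ∎
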